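# The Convergence Order of Proximal ADMM for Penalized Quantile Regression on Distributed Data

Claude

*Autonomous unpublished manuscript*

The proximal alternating direction method of multipliers (ADMM) is a standard solver for penalized quantile regression. Its known $O(1/t)$ rate certifies statistical accuracy only when the number of iterations $t$ exceeds the sample size $n$. We show that on random data with a smooth error density the coefficients obey a different law. From a suitable start, the iterate equals the exact estimator, plus a power series in $1/t$ beginning with $t^{-2}$, plus a transient of exact order $t^{-a}$, up to a statistically negligible error. The exponent is $a=1/4+\Lambda_{\min}(H)/(2\sigma\eta)$, where $H$ is the population Hessian and $\sigma,\eta$ are the two parameters of the algorithm. This law holds whenever $a>1$, and that threshold is sharp. Since $a$ can be made arbitrarily large, a fixed linear combination of the first $\lceil\log n\rceil^7$ iterates has the oracle property. For symmetric errors, a combination of early iterates can also improve on the centralized estimator and approach the Cramér–Rao bound.

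## 1. Introduction

When data are spread over many machines, quantile regression has to be computed iteratively. The number of iterations then determines both the computing time and the communication cost. Hu et al. [1] combined the surrogate likelihood of Jordan et al. [2] with the proximal ADMM of Gu et al. [3]. They stated oracle properties for the exact minimizer and an $O_p(1/t)$ bound on the squared distance of the iterates from it. Taken together, these statements require $t\gg n$. How many iterations does the computed estimator really need?

Optimization theory does not answer this. The $O(1/t)$ rate of ADMM [4] is essentially sharp in the worst case [5]. Local linear rates [6] apply only near the exact primal-dual solution. Xiong [7] proved polynomial iteration bounds for a restarted primal-dual method on random linear programs. All these bounds involve the multipliers as well as the coefficients.

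The statistical literature has instead changed the method, by smoothing the loss [8, 9] or by taking subgradient steps [10]. The methods in [8, 10] reach statistical accuracy in logarithmically many steps. We know of no comparable result for ADMM on the original loss.

Here we determine the convergence order of the ADMM coefficients. It varies continuously with the ADMM penalty $\sigma$ and is unbounded as $\sigma$ decreases (Theorems 1 and 2). A smooth bias remains, but it can be removed by extrapolating over the iteration index. This lowers the guarantee from polynomially to polylogarithmically many iterations, with a constant penalty and unchanged updates (Theorem 3). Theorem 4 gives a setting in which the iterates yield a better estimator than the centralized one, an effect of the kind reported numerically in [1].

The proofs rest on an exact identity. As long as no multiplier leaves an endpoint of its interval, ADMM is an inertial method on a Huber loss whose bandwidth shrinks like $1/t$. We prove that it stays in this regime for all the iterations that we use.

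Several tools are borrowed. Tran-Dinh et al. [11] built primal-dual methods with a deliberately shrinking smoothing parameter. Exponents depending on a damping parameter occur for Nesterov's method [12]. Bach [13] used Richardson extrapolation for iterative methods and for smoothing. Our high-order approximate trajectory follows an idea of Neishtadt [14].

Section 2 states the problem and Section 3 derives the identity. Section 4 contains the theorems, Section 5 discusses their limits, and the Appendix gives the proofs.

## 2. Penalized Quantile Regression with a Surrogate Loss

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf x,y)$, where $y=\mathbf x^T\beta_0+\varepsilon$ and $\mathbf x\in\mathbb R^p$. Write $\mathbb P_n$ for the sample mean and $\mathbb P$ for expectation. For $0<\tau<1$, put $\psi_\tau(e)=\tau-I(e\le0)$ and $\rho_\tau(e)=e\psi_\tau(e)$. The target is

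$$
\widetilde\beta\in\arg\min_\beta\ \mathbb P_n\rho_\tau(y-\mathbf x^T\beta)+g^T\beta+\lambda\|w\circ\beta\|_1. \tag{1}
$$

The vector $g$ and the nonnegative weights $w$ may depend on the data.

Problem (1) has two uses. In [1], the sample is that of the master machine, and $g$ is the global subgradient minus the local one at an initial estimate. Alternatively, the sample is the pooled one and $g=0$, so that $\widetilde\beta$ is the centralized estimator. Each iteration below then costs one round of communication with one vector per machine, however the observations are partitioned.

## 3. Algorithm Analysis

Let $\mathbf X$ be the design matrix and $\mathbf y$ the response vector. With unit dual step length, the proximal ADMM of [1, 3] is

$$
\begin{aligned}
\beta^{t+1}&=\operatorname{Shrink}\Big(\beta^t+\frac{\mathbf X^T\{\theta^t+\sigma(\mathbf y-\mathbf X\beta^t-z^t)\}-g}{\sigma\eta},\ \frac{\lambda w}{\sigma\eta}\Big),\\
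z^{t+1}&=\arg\min_z\ \frac1n\sum_i\rho_\tau(z_i)-\langle\theta^t,z\rangle+\frac\sigma2\|\mathbf X\beta^{t+1}+z-\mathbf y\|_2^2,\\
\theta^{t+1}&=\theta^t+\sigma(\mathbf y-\mathbf X\beta^{t+1}-z^{t+1}),
\end{aligned}\tag{2}
$$

where Shrink is coordinatewise soft thresholding. Set $\mu=n\sigma$, $L=\eta/n$ and $u^t=n\theta^t$. Let $\Pi$ be the projection onto $[\tau-1,\tau]$. Eliminating $z$ gives the primal-dual form [15]

$$
\begin{aligned}
u_i^t&=\Pi\big(u_i^{t-1}+\mu(y_i-\mathbf x_i^T\beta^t)\big),\\
\beta^{t+1}&=\operatorname{Shrink}\Big(\beta^t+\frac{\mathbb P_n[\mathbf x(2u^t-u^{t-1})]-g}{\mu L},\ \frac{\lambda w}{\mu L}\Big),\qquad t>t_0.
\end{aligned}\tag{3}
$$

We consider two starts.

- The *cold start* is that of [1]: $t_0=0$ and $(\beta^0,z^0,\theta^0)=(0,0,0)$.
- The *warm start* uses a pilot $\check\beta$ and a positive integer $t_0$. It sets $\beta^{t_0+1}=\check\beta$ and $u_i^{t_0}=\Pi\big(\tau-\frac12+\mu t_0(y_i-\mathbf x_i^T\check\beta)\big)$.

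For the analysis, define

$$
U_t(S)=\Pi\big(\tau-\tfrac12+\mu t\varepsilon-\mathbf x^TS\big),\qquad S_t=S_{t-1}+\mu(\beta^t-\beta_0). \tag{4}
$$

Thus $U_t$ is a Huber score with bandwidth $h_t=1/(\mu t)$. The warm start has $u^{t_0}=U_{t_0}(S_{t_0})$ with $S_{t_0}=\mu t_0(\check\beta-\beta_0)$. So does the cold start, with $S_0=(\tau-\frac12)e_1$, if $\tau=1/2$ or the first covariate is an intercept.

This form is preserved under a simple condition:

$$
u^t=U_t(S_t),\quad \max_i\big|\mathbf x_i^T\{S_t-t(S_{t+1}-S_t)\}\big|\le\tfrac12
\quad\Longrightarrow\quad u^{t+1}=U_{t+1}(S_{t+1}). \tag{5}
$$

To see this, fix an observation and put $v_t=\mu t\varepsilon-\mathbf x^TS_t$. Then $u^{t+1}=\Pi(u^t+v_{t+1}-v_t)$ and

$$
t(v_{t+1}-v_t)=v_t+\mathbf x^T\{S_t-t(S_{t+1}-S_t)\}.
$$

If $|v_t|\le1/2$, then $u^t=\tau-\frac12+v_t$ and the conclusion is immediate. If $v_t>1/2$, then $v_{t+1}>v_t$, so both sides of the conclusion equal $\tau$. The case $v_t<-1/2$ is symmetric.

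Identity (5) suggests extrapolating the iterates to bandwidth zero.

> **Algorithm 1: Extrapolated proximal ADMM.**
>
> 1. Set $\ell=\lceil\log n\rceil$ and $\mu=1/\ell$. Use the cold start, or the warm start with $t_0=\ell^4$.
> 2. Run (3) up to $t=\ell^7$.
> 3. For $j=1,\dots,\ell$, put $t_j=\lceil\ell^7/j^2\rceil$ and $\omega_j=\prod_{i\ne j}t_j/(t_j-t_i)$.
>
> **Output:** $\widehat\beta=\sum_j\omega_j\beta^{t_j}$.

## 4. Asymptotic Properties

Suppose that $\beta_{0j}=0$ for $j>s$, and let $x$ consist of the first $s$ coordinates of $\mathbf x$. The number $s$, the corresponding coefficients and the law of $(x,\varepsilon)$ are fixed, while $p$ may grow arbitrarily. Let $F(\cdot\mid x)$ and $f(\cdot\mid x)$ be the conditional distribution function and density of $\varepsilon$. We write $|\cdot|$ for the Euclidean norm.

**C1.** The covariates are uniformly bounded, $\mathbb P[x\psi_\tau(\varepsilon)]=0$, and $L$ is a constant larger than $\Lambda_{\max}(\Sigma)$, where $\Sigma=\mathbb P[xx^T]$ is positive definite.

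**C2.** For some constant $A$, we have $F(e\mid x)=F(0\mid x)+\sum_{i\ge1}F_i(x)e^i$ for $|e|<1/A$, with $|F_i(x)|\le A^i$. The matrix $H=\mathbb P[f(0\mid x)xx^T]$ is positive definite.

**C3.** For $j\le s$, $|g_j|+\lambda w_j=O_p(n^{-1/2})$, and $w_j=0$ if $\beta_{0j}=0$. Moreover, $\|g\|_\infty=O_p(1)$ and $\min_{j>s}\lambda w_j\to\infty$ in probability. A pilot, if used, vanishes for $j>s$ with probability tending to one.

**C4** (cold start only). The density $f(\cdot\mid x)$ is positive on $\mathbb R$ and $\mathbb P|\varepsilon|<\infty$. In addition, either (i) $x_1=1$ and $\varepsilon$ is independent of $x$, or (ii) $\tau=1/2$ and $f(\cdot\mid x)$ is even.

*Remark 1.* Condition C2 covers heteroscedastic normal, logistic and Student errors whose scale is bounded away from zero and infinity. The weight conditions in C3 hold for the adaptive lasso if $\lambda=1/n$, the preliminary estimate has sup-norm error $O_p(n^{-c})$, and the power in the weights exceeds $1/c$. Deleting the coordinates with $\lambda w_j>1$ then gives a suitable pilot.

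Define

$$
a=\frac14+\frac{\Lambda_{\min}(H)}{2\mu L}=\frac14+\frac{\Lambda_{\min}(H)}{2\sigma\eta}. \tag{6}
$$

**Theorem 1 (expansion).** *Assume C1–C3 and fix $\mu$ with $a>1$. Use either of the following:*

*(i) the warm start, with $t_0$ a sufficiently large constant and $P(|\check\beta-\beta_0|\le d_0)\to1$, where $d_0>0$ is sufficiently small given $t_0$;*

*(ii) the cold start, with C4 and $\mu$ sufficiently small.*

*Then there are deterministic vectors $b_j$, a constant $C$ and a sequence $\epsilon_n\to0$ such that, with probability tending to one,*

$$
\Big|\beta^t-\widetilde\beta-\sum_{2\le j<a}b_jt^{-j}\Big|\le Ct^{-a}+\epsilon_nn^{-1/2}
\qquad\text{for all }t_0<t\le n^{3/10}. \tag{7}
$$

*The $b_j$ do not depend on the start, and*

$$
b_2=\frac{1}{24\mu^2}H^{-1}\mathbb P[f'(0\mid x)x].
$$

*If $f(\cdot\mid x)$ is even near zero, all the $b_j$ vanish.*

To discuss sharpness, take the deterministic pilot $\beta_0+d$. For fixed $t$, the law of large numbers and the Lipschitz continuity of (3) show that $\beta^t$ has a limit in probability, denoted by $\beta^t_\infty(d)$. This limit follows (3) in $\mathbb R^s$, with $\mathbb P$ in place of $\mathbb P_n$ and with $g=0$, $\lambda=0$.

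**Theorem 2 (sharpness).** *Assume C1–C3, fix any $\mu>0$, and let $t_0$ be sufficiently large.*

*(a) If $a>1$ and $d\ne d'$ are sufficiently small multiples of an eigenvector for $\Lambda_{\min}(H)$, then*

$$
\max_{T\le t\le2T}|\beta^t_\infty(d)-\beta^t_\infty(d')|\asymp T^{-a}\qquad(T\to\infty).
$$

*(b) If $a\le1$ and $f(\cdot\mid x)$ is even near zero, then for every $d_0>0$,*

$$
\liminf_{T\to\infty}\ T\sup_{|d|\le d_0}\ \max_{T\le t\le2T}|\beta^t_\infty(d)-\beta_0|>0.
$$

*Remark 2.* For locally even densities, the limiting iterates therefore beat $1/t$, uniformly over nearby pilots, exactly when $\sigma\eta<\frac23\Lambda_{\min}(H)$. For median regression with standard normal errors, $\Sigma=I$ and $\sigma\eta=0.05$, the order is $t^{-4.24}$ to two decimals. Joint bounds cannot detect this, because by (4) a fraction of order $1/t$ of the multipliers is still far from both endpoints.

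Suppose instead that $b_2\ne0$ and $a>2$, and let $t\to\infty$ in the range of (7). Then $\sqrt n(\beta^t-\widetilde\beta)\to0$ in probability if and only if $t/n^{1/4}\to\infty$. Extrapolation removes this polynomial barrier.

**Theorem 3 (oracle).** *Assume C1–C3. Run Algorithm 1 from a warm start with $|\check\beta-\beta_0|=O_p(n^{-c})$ for some $c>0$, or from the cold start under C4. After at most $\lceil\log n\rceil^7$ iterations, its output has the following properties.*

*(a) Sparsity: $P(\widehat\beta_j=0\text{ for all }j>s)\to1$.*

*(b) Equivalence to the exact solution: $\sqrt n\,|\widehat\beta-\widetilde\beta|\to0$ in probability.*

*In particular, if $g=0$ and $\max_{j\le s}\lambda w_j=o_p(n^{-1/2})$, the first $s$ coordinates satisfy*

$$
\sqrt n(\widehat\beta-\beta_0)\xrightarrow{d}N\big(0,\ H^{-1}\mathbb P[\psi_\tau(\varepsilon)^2xx^T]H^{-1}\big).
$$

The early iterates also contain information that the limit discards. Let $\bar\beta^t=t^{-1}\sum_{m=1}^t\beta^m$.

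**Theorem 4 (improvement on the centralized estimator).** *Assume C1, C3 and C4(ii), with $g=0$ and $\max_{j\le s}\lambda w_j=o_p(n^{-1/2})$. Let $\varepsilon$ be independent of $x$, with finite Fisher information $I_f$. Use the cold start with $\mu=\ell^{-2}$. For every $\epsilon>0$ there are finitely many $\alpha_j>0$ and $\pi_j\in\mathbb R$, depending only on $f$ and $\epsilon$, such that the first $s$ coordinates satisfy*

$$
\sqrt n\Big(\sum_j\pi_j\bar\beta^{\lceil\alpha_j\ell^2\rceil}-\beta_0\Big)\xrightarrow{d}N(0,v\Sigma^{-1}),\qquad v\le\frac{1+\epsilon}{I_f}.
$$

The centralized estimator has $v=1/(4f(0)^2)$, which exceeds $1/I_f$ unless the errors are Laplace. Efficient estimators in this model are classical [16]. The point here is that one ADMM run already contains a nearly efficient one.

## 5. Discussion

The ADMM penalty determines the order of convergence through (6). Choosing it small and extrapolating puts ADMM in the same polylogarithmic class as the methods of [8, 10]. We do not claim that it is faster than those methods. The power seven has not been optimized, and the results are asymptotic and have not been tested numerically.

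The analysis needs a fixed number of active covariates and a bounded design. Condition C3 keeps the inactive coordinates at zero throughout, so it excludes the plain lasso and the usual SCAD weights. For $a\le1$ we prove only a lower bound. The cold start is covered only for small penalties under C4. Outside these regimes multipliers may leave their endpoints, and (5) no longer describes the algorithm.

## Appendix

Put $\delta=\sqrt{\log n/n}$ and $\Delta^2S_t=S_{t+1}-2S_t+S_{t-1}$. Fix $\bar\mu$ and let $\mu\le\bar\mu$. Unless stated otherwise, the constants $C,c$ and the small threshold $h_*$ depend on the model, $L$ and $\bar\mu$, but not on $n$, $t$ or $\mu$. We use repeatedly that $1/t=\mu h_t$ and $h_{t-1}-h_t=\mu h_th_{t-1}$.

The multipliers and covariates are bounded, and $\mathbb P_n|y|=O_p(1)$ under C4. By C3, with probability tending to one, the coordinates $j>s$ of $\widetilde\beta$ and of all iterates therefore vanish. We work in $\mathbb R^s$, with $|x|\le B$. Define

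$$
g'=g+\lambda w\circ\operatorname{sgn}(\beta_0),\qquad
\zeta=H^{-1}\{\mathbb P_n[x\psi_\tau(\varepsilon)]-g'\}=O_p(n^{-1/2}).
$$

By the usual quadratic expansion [17], $n$ times the increase of the objective from $\beta_0$ to $\beta_0+v/\sqrt n$ is $\frac12v^THv-\sqrt n\,\zeta^THv+o_p(1)$. A convex random function with such an expansion and a tight linear coefficient has its minimizers within $o_p(1)$ of the minimizer of the quadratic [18]. Hence

$$
\widetilde\beta=\beta_0+\zeta+o_p(n^{-1/2}). \tag{A.1}
$$

Let $M_t(S)=\mathbb P[xU_t(S)]$. Since $\Pi(\tau-\frac12+z)=\tau-\int_{-1/2}^{1/2}I(z\le v)\,dv$, for $|S|\le1$ and $h_t\le h_*$ we have $M_t(S)=-h_tG(S,h_t)$, where

$$
G(S,h)=HS+\sum_{i\ge2}h^{i-1}\,\mathbb P\Big[F_i(x)\,x\int_{-1/2}^{1/2}(x^TS+v)^i\,dv\Big].
$$

As $\int_{-1/2}^{1/2} v\,dv=0$,

$$
\nabla_SG(S,h)=H+O(h|S|+h^2). \tag{A.2}
$$

We study the recursion

$$
L\Delta^2S_t=\mathbb P_n\big[x\{2U_t(S_t)-U_{t-1}(S_{t-1})\}\big]-g'. \tag{A.3}
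$$

It agrees with (3) whenever $u^{t-1},u^t$ have the form (4) and the vector $\beta^{t+1}$ produced by (A.3) has the signs of $\beta_0$ in its penalized coordinates.

**Lemma A.1 (linear stability).** *For $h_t\le h_*$ there is a norm $\mathcal N_t\asymp|D_t-D_{t-1}|+h_t^{1/2}|D_t|$ of the pair $(D_{t-1},D_t)$ with the following property. If*

$$
\Delta^2D_t=-h_tL^{-1}H(2D_t-D_{t-1})+\xi_t, \tag{A.4}
$$

*then*

$$
\begin{aligned}
\mathcal N_{t+1}&\le(1-a/t+Ch_t^{3/2})\mathcal N_t+C|\xi_t|,\\
\mathcal N^{(1)}_{t+1}&\ge(1-a/t-Ch_t^{3/2})\mathcal N^{(1)}_t-C|\xi_t|.
\end{aligned}\tag{A.5}
$$

*Here $\mathcal N_t^{(1)}\le\mathcal N_t$ is the norm of the projection on a given eigenvector for $\Lambda_{\min}(H)$. If $a>1$ at $\mu=\bar\mu$, the first inequality implies*

$$
(t+1)\mathcal N_{t+1}\le(1-ch_t)\,t\mathcal N_t+Ct|\xi_t|. \tag{A.6}
$$

*Proof of Lemma A.1.* Diagonalize $H/L$ and consider one eigenvalue $\gamma$. First let $\xi_t=0$. With $k=\gamma h_t$, $D=D_t$ and $V=D_t-D_{t-1}$, one step is

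$$
V^+=(1-k)V-kD,\qquad D^+=(1-k)(D+V).
$$

For $Q_k(D,V)=(1-k)V^2+kD^2$, direct expansion gives

$$
Q_k(D^+,V^+)=(1-k)Q_k(D,V). \tag{A.7}
$$

Write $Q=Q_k(D,V)$ and $k^+=\gamma h_{t+1}=k-k/(t+1)$. Using $V^2\le CQ$, $D^2\le CQ/h_t$ and $1/t\le Ch_t$, we get

$$
\begin{aligned}
Q_{k^+}(D^+,V^+)&=(1-k)Q-kD^2/t+O(h_t^{3/2})Q,\\
D^+V^+-DV&=V^2-kD^2+O(h_t^{1/2})Q.
\end{aligned}
$$

Set $\mathcal E_t=Q-DV/(2t)$, so that $\mathcal E_t=(1+O(h_t^{1/2}))Q$. The two expansions yield

$$
\mathcal E_{t+1}=\Big(1-k-\frac1{2t}+O(h_t^{3/2})\Big)\mathcal E_t.
$$

Thus $\mathcal E_t^{1/2}$ is multiplied by $1-\{1/4+\gamma/(2\mu)\}/t+O(h_t^{3/2})$. Let $\mathcal N_t^2$ be the sum of these forms over an eigenbasis. The forcing adds $(\xi_t,\xi_t)$ to $(D^+,V^+)$, and the triangle inequality gives (A.5).

Finally, $(a-1)/t=\{\Lambda_{\min}(H)/(2L)-3\mu/4\}h_t\ge2ch_t$ under the stated condition. For small $h_*$ the factor in the first line of (A.5) is then at most $1-1/t-ch_t$, which gives (A.6). □

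In the next three lemmas we assume that $a>1$ at $\mu=\bar\mu$, and put $J=\lfloor a\rfloor$. Then $J\ge1$ and $c\le J\mu\le C$.

**Lemma A.2 (approximate trajectory).** *There are $r>0$, independent of $\mu$, and a polynomial $\phi$ with $\phi(0)=0$ and $|\phi(h)|\le1$ for complex $|h|\le r$, such that for $h_{t-1}\le h_*$,*

$$
\big|L\Delta^2\phi(h_t)-2M_t(\phi(h_t))+M_{t-1}(\phi(h_{t-1}))\big|\le Ch_t(2h_t/r)^{J+1}. \tag{A.8}
$$

*Moreover, $\phi'(0)=-H^{-1}\mathbb P[f'(0\mid x)x]/24$, and $\phi=0$ if $f(\cdot\mid x)$ is even near zero.*

*Proof of Lemma A.2.* Put $h^\pm=h/(1\pm\mu h)$, so that $h_{t\pm1}=h_t^\pm$. Define

$$
T_1\phi(h)=\frac{\phi(h^+)-2\phi(h)+\phi(h^-)}h,\qquad
T_2\phi(h)=\frac{\phi(h^-)}{1-\mu h}-\phi(h).
$$

With $G_\phi(h)=G(\phi(h),h)$, the vector in (A.8) is $h_t\mathcal R[\phi](h_t)$, where

$$
\mathcal R[\phi]=G_\phi-T_2G_\phi+LT_1\phi.
$$

Work with power series modulo $h^{J+1}$, under the norm $\|\phi\|=\sum_{j\le J}|\phi_j|r^j$. This norm is submultiplicative on scalar series. For small $r$, the series for $G$ shows that $\phi\mapsto G_\phi-H\phi$ has size and Lipschitz constant at most $Cr$ on the unit ball.

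Both $T_1$ and $T_2$ raise the order of vanishing at zero, so they act on truncated series. Evaluating them on the monomials $h^j$, $j\le J$, gives

$$
\begin{aligned}
\|T_1\|&\le\max_{j\le J}\frac{(1+\mu r)^{-j}+(1-\mu r)^{-j}-2}{r}\le Cr,\\
\|T_2\|&\le(1-\mu r)^{-J-1}-1\le Cr,
\end{aligned}
$$

because $J\mu\le C$. Hence, for a sufficiently small fixed $r$, the truncated map $\phi\mapsto\phi-H^{-1}\mathcal R[\phi]$ is a contraction of the unit ball into itself. Let $\phi$ be its fixed point.

The untruncated function $\mathcal R[\phi]$ is analytic on $|h|\le r/2$ and vanishes to order $J+1$ at zero. It is bounded by a constant on $|h|=r/2$, since $|h^\pm|\le r$ there. The Schwarz lemma gives (A.8).

The constant and linear coefficients of $\mathcal R[\phi]$ give $\phi_0=0$ and $H\phi_1+\mathbb P[F_2(x)x]/12=0$. For an even density, $G(0,h)=0$, so the fixed point is zero. □

Define $b(h)=\{\phi(h)-\phi(h^-)\}/\mu$. By Cauchy's estimate, $b$ is analytic with $|b(h)|\le C|h|^2$ on $|h|\le r/4$. Its leading term is $-\phi'(0)h^2$. Also $|\phi(h)|\le C|h|$.

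**Lemma A.3 (sampling error).** *Let $1/\ell\le\mu\le\bar\mu$, and let $t_*$ be deterministic with $h_{t_*-1}\le h_*$. There are random vectors $R_t$ such that, with probability tending to one, the following holds for all $t_*\le t\le n^{3/10}$. First,*

$$
|R_t|+|R_{t-1}|\le C\delta/h_t,\qquad |R_t-R_{t-1}-\mu\zeta|\le C\mu\delta h_t^{1/2}. \tag{A.9}
$$

*Second, if (A.3) holds at time $t$ with $|S_t|,|S_{t-1}|\le1$, then $D_t=S_t-\phi(h_t)-R_t$ satisfies*

$$
\mathcal N_{t+1}\le(1-a/t+Ch_t^{3/2})\mathcal N_t+C\kappa_t, \tag{A.10}
$$

*where $\kappa_t=\delta h_t^{3/2}+\delta^2h_t^{-1/2}+h_t(2h_t/r)^{J+1}$.*

*Proof of Lemma A.3.* In this range $\delta\le h_t^{3/2}$ for large $n$, and we may assume $|\zeta|\le\delta$. Put $\nu_t(S)=(\mathbb P_n-\mathbb P)[x\{U_t(S)-\psi_\tau(\varepsilon)\}]$. Then

$$
\mathbb P_n[xU_t(S)]-g'=M_t(S)+H\zeta+\nu_t(S).
$$

We use the following consequence of Bernstein's inequality. For polynomially many functions, each bounded by its own constant $K$ and having second moment at most $CK^2h_t$, all empirical deviations are at most $CK\delta h_t^{1/2}$ with probability tending to one.

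The function $x\{U_t(S)-U_t(0)\}$ is bounded by $B^2|S|$. For $|S|\le1$, it vanishes unless $|\varepsilon|\le(B+1)h_t$. A grid of mesh $n^{-2}$ and Lipschitz continuity therefore give

$$
|\nu_t(S)-\nu_t(0)|\le C\delta h_t^{1/2}|S|+Cn^{-2},\qquad |S|\le1. \tag{A.11}
$$

Next we construct the response to $\nu_t(0)$. Let

$$
\chi_t(e)=-\operatorname{sgn}(e)\,\mu t\big(\tfrac12-\mu t|e|\big)_+,\qquad
Y_t=H^{-1}(\mathbb P_n-\mathbb P)[x\chi_t(\varepsilon)].
$$

Then $h_tHY_t=\nu_t(0)$. As a function of real $t$, $\chi_t(e)$ is $\mu/2$-Lipschitz. It is quadratic before $t_e=1/(2\mu|e|)$ and zero afterwards. Bernstein's inequality gives

$$
|Y_t|\le C\delta h_t^{-1/2},\qquad |Y_t-Y_{t-1}|\le C\mu\delta h_t^{1/2}.
$$

Furthermore, $|\Delta^2\chi_m(e)|$ equals $\mu/t_e$ for $m+1\le t_e$, is at most $\mu$ for $|m-t_e|<1$, and vanishes otherwise. Hence

$$
\sum_{t_*\le m<t}m|\Delta^2\chi_m(e)|\le C\mu\min(t,t_e).
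$$

Let $d_t(x,e)$ solve (A.4) with forcing $-H^{-1}x\Delta^2\chi_t(e)$ and $d_{t_*-1}=d_{t_*}=0$. By (A.6), its norm at time $t$ is at most $C\mu\min(1,h_t/|e|)$. Also $\mathbb P\min(1,h_t/|\varepsilon|)^2\le Ch_t$. So $W_t=(\mathbb P_n-\mathbb P)d_t$ satisfies

$$
|W_t-W_{t-1}|+h_t^{1/2}|W_t|\le C\mu\delta h_t^{1/2}.
$$

By linearity, $W_t$ solves (A.4) with forcing $-\Delta^2Y_t$. Taking $R_t=\mu t\zeta+Y_t+W_t$ proves (A.9).

Since $h_t\mu t=1$, these definitions give

$$
\mathbb P_n[xU_t(S_t)]-g'=M_t(\phi(h_t))-h_tH(W_t+D_t)+q_t,
$$

where

$$
q_t=\{M_t(S_t)-M_t(\phi(h_t))+h_tH(R_t+D_t)\}+\{\nu_t(S_t)-\nu_t(0)\}.
$$

By (A.2), the first bracket is at most $C(h_t^3|R_t+D_t|+h_t^2|R_t+D_t|^2)$. Using (A.9), (A.11), $|D_t|\le C$ and $\delta\le h_t^{3/2}$, we obtain

$$
|q_t|\le C\big(h_t^2|D_t|+\delta h_t^{3/2}+\delta^2h_t^{-1/2}\big),
$$

and likewise at time $t-1$. Now subtract from (A.3) the equations for $\phi(h_t)$ and $W_t$. Then $D_t$ solves (A.4) with

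$$
L\xi_t=(h_{t-1}-h_t)H(W_{t-1}+D_{t-1})+2q_t-q_{t-1}-h_t\mathcal R[\phi](h_t).
$$

Thus $|\xi_t|\le Ch_t^{3/2}\mathcal N_t+C\kappa_t$, and (A.5) proves (A.10). □

Pass from (A.10) to the form (A.6) and iterate. While the hypotheses of (A.10) hold at times $t',\dots,t-1$, the accumulated forcing is at most $C\max_{t'\le m<t}m\kappa_m/h_m$. This gives

$$
t\mathcal N_t\le(t'/t)^{c/\mu}\,t'\mathcal N_{t'}+Ct\big(\delta h_t^{1/2}+\delta^2h_t^{-3/2}\big)+CJ(2h_{t'}/r)^J. \tag{A.12}
$$

The middle term is $o(1)$ uniformly for $t\le n^{3/10}$. The last is at most $Ch_*$ if $h_*\le r/4$. From (4) and (A.9) we also have

$$
|\beta^t-\beta_0-\zeta-b(h_t)|\le C\delta h_t^{1/2}+C\mathcal N_t/\mu. \tag{A.13}
$$

**Lemma A.4 (persistence).** *There is $\epsilon_*>0$ such that, for sufficiently small $h_*$ and large $n$, the following holds on the event of Lemma A.3. Suppose that $u^{t'-1}=U_{t'-1}(S_{t'-1})$ and $t'\mathcal N_{t'}\le\epsilon_*/2$ for some $t'\ge t_*$. Then, from $t'$ until $n^{3/10}$, the algorithm follows (A.3) with $|S_t|\le1$ and $t\mathcal N_t\le\epsilon_*$.*

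*Proof of Lemma A.4.* If $t\mathcal N_t\le\epsilon_*$, then (A.9) and the bounds on $\phi$ and $b$ give

$$
|S_t|+|S_{t-1}|+t|S_t-S_{t-1}|\le C(\epsilon_*+h_*)+o(1).
$$

Choose $\epsilon_*$, and then $h_*$, so that this is below $\min\{1,1/(2B)\}$ and the last term of (A.12) is below $\epsilon_*/4$. The inequality required in (5) then holds for the step from $t-1$ to $t$. Also $|\beta^t-\beta_0|\le h_t$, so the penalized coordinates have the correct signs if $h_*$ is small.

Now argue by induction. Having reached time $t$, define $S_{t+1}$ by (A.3). Inequality (A.12) gives $(t+1)\mathcal N_{t+1}\le\epsilon_*$. The signs are therefore correct, so this is the step taken by (3), and (5) applies again. □

**Lemma A.5 (cold start).** *Under C1, C3 and C4, let $M(S,\alpha)=\mathbb P[x\Pi(\tau-\frac12+\alpha\varepsilon-x^TS)]$. There is a $C^1$ curve $\Phi$ on $[0,\infty)$ with $\Phi(0)=S_0$, $M(\Phi(\alpha),\alpha)=0$ and $|\Phi(\alpha)-\alpha\Phi'(\alpha)|<1/2$. For any $\bar\alpha,\epsilon>0$ there is $\mu_0>0$ such that, if $\ell^{-2}\le\mu\le\mu_0$, then with probability tending to one,*

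$$
u^t=U_t(S_t),\qquad |S_t-\Phi(\mu t)|\le C\mu(1-c)^t+\epsilon\mu\qquad(t\le\bar\alpha/\mu).
$$

*Here $C$ and $c$ may depend on $\bar\alpha$.*

*Proof of Lemma A.5.* Under C4(ii), take $\Phi=0$. Under C4(i), take $\Phi=\varphi e_1$, where $\varphi(\alpha)$ is the unique root of $\mathbb P\,\Pi(\tau-\frac12+\alpha\varepsilon-\varphi)=0$. Then $\varphi(0)=\tau-\frac12$. By dominated convergence the implicit function theorem applies, including at $\alpha=0$. It gives

$$
\varphi'(\alpha)=E\big[\varepsilon\ \big|\ |\alpha\varepsilon-\varphi(\alpha)|<\tfrac12\big].
$$

Hence $|\alpha\varphi'-\varphi|<1/2$. In both cases $|x^T(\Phi-\alpha\Phi')|$ is bounded below $1/2$ on compact intervals.

We have $-\nabla_SM=K(S,\alpha):=\mathbb P[xx^TI(|\alpha\varepsilon-x^TS|<\frac12)]$. Along the curve, $K$ is continuous and $0\prec K\preceq\Sigma\prec LI$. Thus $k(\alpha)=K(\Phi(\alpha),\alpha)/L$ has its spectrum in a compact subinterval of $(0,1)$ for $\alpha\le\bar\alpha+1$.

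Put $X_t=S_t-\Phi(\mu t)$. Then $X_0=0$. Also $|X_1|\le C\mu$ with probability tending to one, because $\beta^1\to\mathbb P[xy]/L$. As long as the multipliers have the form (4) and $X_t,X_{t-1}=O(\mu)$, (3) gives

$$
\Delta^2X_t=-k(\mu t)(2X_t-X_{t-1})+\xi_t,\qquad
|\xi_t|\le o(1)(|X_t|+|X_{t-1}|)+o(\mu)+C\delta. \tag{A.14}
$$

The $o$-terms refer to $\mu\to0$ and are uniform in $t$. The first comes from the continuity of $K$, and the second is $\Delta^2\Phi(\mu t)$. The term $C\delta$ bounds $g$, the thresholding and the empirical error, the last by Hoeffding's inequality on a grid. Note that $\delta/\mu\to0$ as $n\to\infty$.

By (A.7), the unforced step contracts the norm $\{V^T(I-k)V+X^TkX\}^{1/2}$ by a fixed factor, where $V$ is the backward difference of $X$. Replacing $k(\mu t)$ by $k(\mu t+\mu)$ changes this norm by a factor $1+o(1)$. Hence $|X_t|\le C\mu(1-c)^t+o(\mu)$, up to and including the next step. As $\mu t\le\bar\alpha$, it follows that

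$$
S_t-t(S_{t+1}-S_t)=\Phi(\mu t)-\mu t\,\Phi'(\mu t)+o(1).
$$

So (5) applies, and the induction continues. □

*Proof of Theorem 1.* We first verify the hypothesis of Lemma A.4, uniformly in $\mu$.

For the warm start, take $t'=t_*=t_0+1$. Since $S_t=\mu t(\check\beta-\beta_0)$ at $t=t_0,t_0+1$,

$$
t'\mathcal N_{t'}\le C(\mu^3t_0)^{-1/2}+Ct_0^{3/2}\big(|\check\beta-\beta_0|+\delta\big). \tag{A.15}
$$

This is at most $\epsilon_*/2$ when $t_0$ is large and $d_0$ is small.

For the cold start, note that $-M(\cdot,\alpha)$ is a monotone map. For large $\alpha$, the formula for $G$ gives $-S^TM(S,\alpha)>0$ on $|S|=1/2$. Hence $|\Phi(\alpha)|\le1/2$, and so $|\Phi'(\alpha)|\le1/\alpha$.

Fix a sufficiently large $\alpha_*\ge1/h_*$ and put $t_*=\lceil\alpha_*/\mu\rceil+1$. Apply Lemma A.5 with $\bar\alpha=3\alpha_*$. For small $\mu$, between $t_*-1$ and $2t_*$ we have $|S_t|\le1$, and $\beta^t=\beta_0+\Phi'(\mu t)+o(1)$ has the correct signs. Thus (A.3) holds there, and (A.12) gives

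$$
2t_*\mathcal N_{2t_*}\le C\alpha_*\mu^{-1}2^{-c/\mu}+\epsilon_*/4+o(1)\le\epsilon_*/2. \tag{A.16}
$$

Lemma A.4 therefore applies with $t'=2t_*$.

Now let the constants depend on the fixed $\mu$. Since $\sum_th_t^{3/2}<\infty$, iterating (A.10) gives

$$
\mathcal N_t\le Ct^{-a}+C\sum_{t'\le m<t}(m/t)^a\kappa_m\le C\big(t^{-a}+\delta t^{-1/2}+\delta^2t^{3/2}\big),
$$

where we used $J+1>a$. The last term is $o(n^{-1/2})$ for $t\le n^{3/10}$. The middle term is $o(n^{-1/2})$ for $t\ge\ell^2$, and it is eventually below $t^{-a}$ for $t<\ell^2$.

Combine this with (A.1) and (A.13), and expand $b(1/(\mu t))$ in powers of $1/t$. The finitely many $t<t'$ are absorbed in $C$. This proves (7), and Lemma A.2 gives the statements about the $b_j$. □

*Proof of Theorem 2.* Here the constants may depend on $\mu$. Consider two solutions of the population version of (A.3), with pilots differing along an eigenvector for $\Lambda_{\min}(H)$. Let $D_t$ be their difference and $\mathcal N_t$ its norm. While both stay in the unit ball, (A.2) shows that $D_t$ solves (A.4) with $|\xi_t|\le Ch_t^{3/2}\mathcal N_t$.

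Put $t_*=t_0+1$ and $p_t=\prod_{m=t_*}^{t-1}(1-a/m)\asymp t^{-a}$. For large $t_0$, the sum $\sum_{m\ge t_*}h_m^{3/2}$ is as small as we wish. The first inequality of (A.5) gives $\mathcal N_t\le2p_t\mathcal N_{t_*}$. Since $\mathcal N^{(1)}_{t_*}=\mathcal N_{t_*}$, the second gives

$$
\mathcal N_t^{(1)}/p_t\ge\mathcal N_{t_*}\Big(1-C\sum_{m\ge t_*}h_m^{3/2}\Big)\ge\mathcal N_{t_*}/2.
$$

Hence $\mathcal N_t\asymp p_t\mathcal N_{t_*}$.

Let $v_T=\max_{T\le t\le2T}|D_t-D_{t-1}|$. Clearly $v_T\le C\mathcal N_T$. For the converse, sum (A.4) over $\lfloor\sqrt T\rfloor$ steps beginning at $T$. On these steps $|2D_t-D_{t-1}-D_T|\le C\sqrt T\,v_T$, so

$$
T^{-1/2}|D_T|\le Cv_T+C\mathcal N_T/T.
$$

For large $T$ it follows that

$$
v_T\asymp\mathcal N_T\asymp p_T\mathcal N_{t_*}. \tag{A.17}
$$

For (a), apply Lemma A.4 and (A.15) with $\delta=0$ and $R_t=0$. Both trajectories follow (A.3) and remain in the unit ball for all time. The difference of their coefficients is $(D_t-D_{t-1})/\mu$, so (A.17) proves the claim.

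For (b), $S_t=0$ is a solution because $M_t(0)=0$. Given $T$, choose $d$ along the eigenvector so that $Tp_T\mathcal N_{t_*}=\epsilon$, where $\epsilon$ is a small constant. Since $a\le1$, we have $tp_t\le CTp_T$ for $t_*\le t\le2T$. Hence $|d|\le C\epsilon$ and, by induction, $t\mathcal N_t\le C\epsilon$ on this range.

For small $\epsilon$, we thus have $|d|\le d_0$, and the solution stays in the unit ball and satisfies (5). It is therefore the trajectory of the algorithm, and (A.17) gives $v_T\ge c\epsilon/T$. □

*Proof of Theorem 3.* Part (a) was shown at the beginning of the Appendix. With $\mu=1/\ell$, the bounds (A.15) and (A.16) verify the hypothesis of Lemma A.4 for either start, no later than $t'=\ell^4+1$.

Apply (A.12) from this $t'$ to a node $t_j\ge\ell^5$. Its first and last terms are $O(e^{-c\ell\log\ell})$, because $J\asymp\ell$ and $h_{t'}\le\ell^{-3}$. Since $h_{t_j}\le j^2\ell^{-6}$, (A.13) yields, uniformly in $j$,

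$$
|\beta^{t_j}-\beta_0-\zeta-b(h_{t_j})|\le C\delta j\ell^{-2}+O(n^{-3/4}). \tag{A.18}
$$

Without rounding of the nodes, $|\omega_j|$ would equal

$$
\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(\ell!)^2}{(\ell-j)!(\ell+j)!}=2\prod_{i=1}^j\Big(1-\frac j{\ell+i}\Big)\le2e^{-j^2/(2\ell)}.
$$

The nodes are at least $\ell^4$ apart, so rounding changes this by a factor $1+O(\ell^{-3})$. Hence $\sum_jj|\omega_j|\le C\ell$. The weighted sum of the errors in (A.18) is therefore $O(\delta/\ell+\ell n^{-3/4})=o(n^{-1/2})$.

The $\omega_j$ are the Lagrange weights for evaluation at zero from the nodes $h_{t_j}$. They sum to one and annihilate $h,\dots,h^{\ell-1}$. As $b(0)=0$ and $h_{t_j}\le\ell^{-4}$, Cauchy's estimate gives

$$
\Big|\sum_j\omega_jb(h_{t_j})\Big|\le C\ell\,(C\ell^{-4})^\ell=o(n^{-1/2}).
$$

Thus $\widehat\beta=\beta_0+\zeta+o_p(n^{-1/2})$. Now use (A.1) and the central limit theorem. □

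*Proof of Theorem 4.* Lemma A.5 applies with $\Phi=0$, so the term $o(\mu)$ in (A.14) is absent. The coordinates of $x\Pi(\alpha\varepsilon-x^TS)$, indexed by $(\alpha,S)$, form bounded VC-subgraph classes. Their empirical processes are therefore tight and asymptotically equicontinuous [19]. The term $C\delta$ in (A.14) can thus be replaced by a uniform $O_p(n^{-1/2})$, and we get $|S_t|\le C\mu(1-c)^t+O_p(n^{-1/2})$.

Fix $\alpha>0$ and put $\Psi_\alpha(e)=\Pi(\alpha e)$. On the last $\ell$ steps before $\lceil\alpha\ell^2\rceil$, we have $S_t=O_p(n^{-1/2})$ and $\mu t\to\alpha$. By equicontinuity,

$$
S_t-K(0,\alpha)^{-1}\mathbb P_n[x\Psi_\alpha(\varepsilon)]
$$

solves the recursion in (A.14) with constant matrix $k(\alpha)$ and forcing uniformly $o_p(n^{-1/2})$. By (A.7), it is $o_p(n^{-1/2})$ at the end of these steps. Since $\bar\beta^t-\beta_0=S_t/(\mu t)$ and $\alpha K(0,\alpha)=(\mathbb P\Psi_\alpha')\Sigma$,

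$$
\bar\beta^{\lceil\alpha\ell^2\rceil}-\beta_0=\frac{\Sigma^{-1}\mathbb P_n[x\Psi_\alpha(\varepsilon)]}{\mathbb P\Psi_\alpha'}+o_p(n^{-1/2}).
$$

The span of the $\Psi_\alpha$ contains every bounded, odd, continuous, piecewise linear function with finitely many pieces. It is therefore dense among the odd functions in $L^2(f)$. Choose $\Psi=\sum_jc_j\Psi_{\alpha_j}$ close to $-f'/f$, and set $\pi_j=c_j\mathbb P\Psi_{\alpha_j}'/\mathbb P\Psi'$. These weights sum to one, and the limiting variance factor is $v=\mathbb P\Psi^2/(\mathbb P\Psi')^2$. Integration by parts gives $\mathbb P\Psi'=\mathbb P[\Psi\cdot(-f'/f)]$, so $v\to1/I_f$ as $\Psi\to-f'/f$. □
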